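# Markov Games with Decoupled Dynamics: A Complexity Dichotomy for Two-Agent and Symmetric Stage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which stage games allow efficient computation of Nash equilibria in finite-horizon Markov games with decoupled dynamics and local policies. The stage game is fixed and the dynamics are the input. We prove a dichotomy for two agents, and for symmetric stage games with any fixed number of agents. Potential, pairwise zero-sum and one-way stage games, up to rescaling and non-interacting terms, admit a fully polynomial approximation scheme. All others are PPAD-hard at inverse-polynomial accuracy.

Our main result is that the latter games stay hard when a constant error per time step is allowed. Assume the exponential time hypothesis for PPAD. Then for all $C,\gamma>0$ there is a constant accuracy at which no algorithm runs in time $2^{O((\log N)^C+H^{1-\gamma})}$, where $N$ is the input size and $H$ is the horizon. The exponent of $H$ is nearly tight. For every fixed stage game and accuracy we give an algorithm with running time $2^{O(\tau)}\mathrm{poly}(N)$, where $\tau\le H$ measures how long an agent's state matters. The results are illustrated on a dynamic covering game.

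## I. INTRODUCTION

In robot teams, vehicle fleets and mobile sensor networks, each agent steers its own state, and the agents interact only through their rewards. Such systems are modeled as Markov games with decoupled dynamics, also called stochastic games with independent chains [1]–[4]. One attraction of the model is that properties of the dynamic game can sometimes be read off from the stage game.

Zhang et al. [1] proved two results of this kind. Smoothness of the stage game bounds the price of anarchy (PoA). A stage potential, together with an exploration assumption, lets the agents learn a Nash equilibrium (NE) efficiently. This leaves a basic question: *which stage games make equilibria tractable for all decoupled dynamics?*

The usual reason for restricting the class of games is the hardness of static games [5], [6]. That argument needs large payoff tables and high accuracy, and it says nothing about any fixed stage game. At constant accuracy $\epsilon$, static two-player games can be solved in time $N^{O(\log N/\epsilon^2)}$ [7], which is essentially optimal under the exponential time hypothesis for PPAD [8], [9]. Hardness at constant accuracy is known for stationary equilibria of discounted Markov games [10], [11], but there the agents observe a common state. With decoupled dynamics and local policies they observe nothing about each other. To our knowledge, no lower bound for finding a NE beyond the static ones was known in this setting.

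**Our Contributions:** We introduce a rank condition that can be checked directly on the stage rewards. For two-agent and for symmetric stage games, it separates the tractable cases from the PPAD-hard ones (Theorem 1).

The main result, Theorem 2, concerns a constant error per time step. Under the hypothesis above, every stage game of full rank rules out a running time of the form $N^{f(\epsilon)(\log N)^C}$, for any function $f$ and any fixed $C$. Long horizons therefore make decoupled games harder than static games, even with two agents and a stage game of constant size. The accuracy in this lower bound depends on $C$. We do not prove PPAD-hardness at a single constant accuracy.

We also give an algorithm for general-sum games (Theorem 3). For a fixed stage game and accuracy, it finds an approximate NE that is almost as good as the best exact one. It runs in polynomial time whenever the agents' states matter for only $O(\log N)$ steps.

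The lower bound combines two known ideas. One is the path-following construction of Hirsch, Papadimitriou and Vavasis [12], in the error-correcting form of [8], [13]. The other is the sum-check protocol [14] laid out along a string, as in [15], [16]; related tensor codes are decoded from streams in [17]. The obstacle is that an agent with few states can check a long codeword but cannot remember it, and so cannot simply rewrite a damaged copy. Our new step is a recursion in which the equilibrium conditions do the rewriting. Decoding long words is reduced to following paths on shorter words, and following those paths is reduced to decoding the shorter words.

## II. PROBLEM SETTINGS AND PRELIMINARIES

### A. Markov games with decoupled dynamics

A *stage game* consists of finite output sets $O_1,\dots,O_n$ and rational-valued rewards and welfare $r_1,\dots,r_n,v:\prod_iO_i\to[0,1]$. It is *symmetric* if the sets $O_i$ coincide and permuting the agents permutes the rewards accordingly. The stage game, including $n\ge2$, is fixed throughout.

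An *instance* is
$$\mathcal M=\{\{\mathcal S_i,\mathcal A_i,P_i,\rho_i,g_i\}_{i=1}^n,H\}.$$
Agent $i$ starts at $s_{i,1}\sim\rho_i$ and moves to $s_{i,h+1}\sim P_{i,h}(\cdot|s_{i,h},a_{i,h})$, independently of the others. Its output at time $h$ is $o_{i,h}=g_{i,h}(s_{i,h},a_{i,h})\in O_i$. We write $N$ for the bit length of these tables, listed for every $h$.

A *local policy* draws $a_{i,h}\sim\pi_{i,h}(\cdot|s_{i,h})$. The total rewards and the total welfare are
$$J_i(\pi)=\mathbb E^\pi\sum_{h=1}^Hr_i(o_h),\qquad W(\pi)=\mathbb E^\pi\sum_{h=1}^Hv(o_h).$$

**Definition 1 (Nash equilibrium).** Let
$$\text{NE-Gap}(\pi)=\sum_i\Big(\max_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi)\Big).$$
A local policy is a NE if its gap is zero. It is an *$\epsilon H$-NE* if its gap is at most $\epsilon H$, and we call $\epsilon$ the *accuracy*.

**Remark 1 (Justification of the setting).** This is the model of [1], with the rewards expressed through outputs so that the stage game can be fixed while the dynamics vary. For a sensor, the output is the set of targets that it covers. Fixing the stage game and tolerating an error of $\epsilon H$ both strengthen a lower bound. □

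### B. Other preliminaries

Under local policies the agents' trajectories are independent. Hence $J_i$ and $W$ are multilinear functions of the output distributions $\mu_i=(\mu_{i,h})_h$, where $\mu_{i,h}\in\Delta(O_i)$. The achievable sequences $\mu_i$ form a polytope $X_i$, a linear image of the usual occupancy polytope. Best responses are computed by dynamic programming, and an agent gains nothing by using its own history.

The PPAD-complete problem End-of-Line is as follows. The input is a pair of circuits $\mathsf S,\mathsf P$ on bit strings, with $m$ gates in total (inputs included) and $\mathsf P(0)=0\ne\mathsf S(0)$. The task is to find $w$ with $\mathsf P(\mathsf S(w))\ne w$, or $w\neq0$ with $\mathsf S(\mathsf P(w))\ne w$.

**Assumption 1 (Exponential time hypothesis for PPAD [8], [9]).** For no $\gamma>0$ can End-of-Line be solved in time $2^{O(m^{1-\gamma})}$.

## III. INTERACTION RANK AND THE COMPLEXITY DICHOTOMY

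Choose agents $i\ne j$, outputs $a,a'\in O_i$ and $b,b'\in O_j$, and outputs $o$ of the remaining agents. The corresponding mixed difference is
$$\Delta_i\Delta_jf=f(a,b,o)-f(a',b,o)-f(a,b',o)+f(a',b',o).$$

**Definition 2 (Full rank).** Let $L_{ij}\subseteq\mathbb R^2$ be the span of the vectors $(\Delta_i\Delta_jr_i,\ \Delta_i\Delta_jr_j)$ over all such choices. The stage game has *full rank* if $L_{ij}=\mathbb R^2$ for some $i\ne j$.

Given enough time steps, a full-rank stage game can imitate any other two-agent interaction. A *$c$-product game* is a two-agent Markov game with decoupled dynamics in which each reward, at each time, is a sum of at most $c$ terms $\alpha(s_1,a_1)\beta(s_2,a_2)$ with $|\alpha|,|\beta|\le c$. The terms may depend on time. The following lemma is proved in the Appendix.

**Lemma 1.** Fix a full-rank stage game, and let $c\ge1$ and $0<\eta<1$. A $c$-product game with horizon $T$ can be converted into an instance with horizon $H=T\,\mathrm{poly}(c/\eta)$, in time polynomial in its size and in $c/\eta$. For some $\epsilon=\Omega(\eta/c^3)$, every $\epsilon H$-NE of the instance gives an $\eta T$-NE of the product game.

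**Theorem 1.** Suppose that $n=2$ or that the stage game is symmetric.

1. If the stage game does not have full rank, an $\epsilon H$-NE can be computed in time $\mathrm{poly}(N,1/\epsilon)$.
2. If it has full rank, computing an $\epsilon H$-NE is PPAD-hard for $\epsilon=1/\mathrm{poly}(N)$.

*Proof.* We first note that three kinds of stage games are easy.

*Potential games.* Suppose that positive multiples of the rewards have a common potential. Each best response that gains more than $\epsilon H/n$ raises the total potential by $\Omega(\epsilon H)$. So $O(1/\epsilon)$ best responses suffice.

*Pairwise zero-sum games.* Suppose that, after positive rescaling and after dropping terms that do not depend on $o_i$,
$$r_i(o)=f_i(o_i)+\sum_{j\ne i}A_{ij}(o_i,o_j),\qquad A_{ij}(a,b)=-A_{ji}(b,a).\tag{1}$$
Then $\sum_iJ_i$ is linear in $\mu$, and each best-response value is the value of an MDP whose rewards are affine in $\mu_{-i}$. Writing these values with Bellman inequalities turns minimization of the gap into a linear program, as in [18]. Its optimum is zero by Nash's theorem.

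*One-way games.* Suppose that $n=2$ and that one reward has the form $f(o_1)+g(o_2)$. That agent optimizes alone, and the other responds.

Now let $n=2$ without full rank. Some $(\alpha,\beta)\ne0$ makes all mixed differences of $\alpha r_1+\beta r_2$ vanish, so $\alpha r_1+\beta r_2=f(o_1)+g(o_2)$. If $\alpha\beta=0$, the game is one-way. If $\alpha\beta>0$, it has the form (1). Otherwise we may take $\alpha>0>\beta$, and $\alpha r_1-g=|\beta|r_2+f$ is a potential.

In a symmetric game all the spaces $L_{ij}$ coincide and are invariant under exchanging the two coordinates. Without full rank, they lie in the line spanned by $(1,1)$ or in the line spanned by $(1,-1)$. In the first case the game has a potential, by the four-cycle criterion of [19]. In the second case, distinct agents $i,j,l$ satisfy
$$\Delta_i\Delta_j\Delta_lr_i=-\Delta_i\Delta_j\Delta_lr_j=\Delta_i\Delta_j\Delta_lr_l=-\Delta_i\Delta_j\Delta_lr_i.$$
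These third differences therefore vanish, and expanding $r_i$ around a fixed output profile gives (1). This proves part 1.

For part 2, take a bimatrix game $(A,B)$ with $T$ actions per player and payoffs in $[0,1]$. The agents choose $a$ and $b$ at time 1 and keep them in their states. At time $h\le T$ they receive $A(a,h)\mathbf 1\{b=h\}$ and $\mathbf 1\{a=h\}B(h,b)$. This is a $1$-product game with total rewards $A(a,b)$ and $B(a,b)$. Bimatrix games are PPAD-hard at inverse-polynomial accuracy [6], so Lemma 1 completes the proof. ∎

### A. Hardness at constant accuracy

In the last reduction each agent is paid at only one of $T$ steps. A constant error per step therefore makes those games trivial. Our main theorem removes this weakness.

**Theorem 2.** Fix any full-rank stage game, with any $n\geq 2$.

1. For every $\gamma>0$ there is a constant $\epsilon>0$ with the following property. An End-of-Line input of size $m$ can be converted, in time $2^{O(m^\gamma)}$, into an instance with $H=O(m^{1+\gamma})$. From any $\epsilon H$-NE, a solution can be recovered in time polynomial in the sizes of the instance and the policy.
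2. Under Assumption 1, for all $C,\gamma>0$ there is a constant $\epsilon>0$ such that no algorithm finds an $\epsilon H$-NE in time $2^{O((\log N)^C+H^{1-\gamma})}$.

Section V outlines the proof, and the Appendix gives it in full.

**Remark 2 (Exploration does not help).** The learning result of [1] assumes that every state has a uniformly positive probability at every time. Theorem 2 survives this assumption. Before each step, reset each agent to a uniformly random state with probability $\epsilon'/H$. Every state then has probability at least $\epsilon'/(H|\mathcal S_i|)$ under every policy. A reset occurs with probability at most $n\epsilon'$, so each $J_i(\pi)$ changes by at most $n\epsilon'H$. It suffices to take $\epsilon'$ small compared with $\epsilon$.

## IV. COMPUTING NASH EQUILIBRIA FOR GENERAL-SUM GAMES

The hard instances need states that matter for a long time. We now make this precise, for an arbitrary fixed stage game.

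**Definition 3 (Recovery time).** An instance has *recovery time at most $\tau$*, where $\tau\ge1$, if the following holds. For each agent, each sequence of rewards $u_h:O_i\to[0,1]$ and each starting time, the optimal single-agent values from any two states differ by at most $\tau$.

The value $\tau=H$ is always valid. Fast mixing gives smaller values. If any two rows of each $P_{i,h}$ have total variation distance at most $1-1/\tau$, then $\mathrm{span}(V_h)\le1+(1-1/\tau)\,\mathrm{span}(V_{h+1})\le\tau$ by induction.

### A. Algorithm design: window search

For $0<\epsilon\le1$, put $L=1+4n/\epsilon$ and $\delta=\epsilon/(4nL)$. Cut the horizon into windows of length $\lceil\tau/\delta\rceil$, the last possibly shorter. The distance between two sequences of distributions is the sum of their total variation distances.

For a window $I$, let $X_i(I)$ be the polytope of output sequences achievable on $I$ from an arbitrary starting distribution. In the first window the starting distribution must be $\rho_i$. Write $J_{i,I}$ and $W_I$ for the payoffs collected in $I$, and define
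$$G_I(\mu)=\sum_i\Big(\max_{\mu_i'\in X_i(I)}J_{i,I}(\mu_i',\mu_{-i})-J_{i,I}(\mu)\Big).$$

**Algorithm 1: Window search**

1. **Candidates.** Fix a $\delta$-net of each $\Delta(O_i)$. For every window $I$ and every sequence of net points on $I$, compute a nearest point of $X_i(I)$ by linear programming.
2. **Selection.** In each window, select one candidate per agent so as to maximize $W_I-(2/\epsilon)G_I$.
3. **Stitching.** Concatenate each agent's selected sequences, and return a policy that realizes a nearest point of $X_i$.

**Lemma 2.** Every concatenation $\mu_i$ of points of the polytopes $X_i(I)$ is within distance $\delta H$ of $X_i$.

*Proof.* By the minimax theorem, the distance equals
$$\max_u\Big(\sum_hu_h\cdot\mu_{i,h}-\max_{\mu_i'\in X_i}\sum_hu_h\cdot\mu'_{i,h}\Big),$$
where $u_h:O_i\to[0,1]$. Given $u$, let the agent act in each window optimally for that window's rewards. Relative to $\mu_i$, it loses nothing in the first window and at most $\tau$ in each later one. There are at most $\delta H/\tau$ later windows. ∎

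### B. Running time

**Theorem 3.** Fix a stage game and $0<\epsilon\le1$. Given an instance and a bound $\tau$ on its recovery time, Algorithm 1 runs in time $2^{O(\tau)}\mathrm{poly}(N)$. It returns an $\epsilon H$-NE $\hat\pi$ such that $W(\hat\pi)\ge W(\pi^\star)-\epsilon H$ for every NE $\pi^\star$.

*Proof.* Each window has $2^{O(\tau)}$ candidate profiles, which gives the running time.

Let $G=\sum_IG_I$ and $\Psi=W-(2/\epsilon)G$. The function $\Psi$ is $L$-Lipschitz with respect to the sum of the agents' distances. Every policy satisfies
$$\text{NE-Gap}\le G\le\text{NE-Gap}+n\delta H.$$
The first inequality holds because a deviation restricts to a point of each $X_i(I)$. The second follows by applying Lemma 2 to the best responses in the windows.

Every point of $X_i(I)$ is within $2\delta|I|$ of a candidate, and stitching moves each agent by at most $\delta H$. Therefore
$$\Psi(\hat\pi)\ge\Psi(\pi^\star)-3nL\delta H\ge W(\pi^\star)-4nL\delta H=W(\pi^\star)-\epsilon H.$$
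Since $G(\hat\pi)\ge0$, the welfare bound follows. Since $0\le W\le H$, we also get $G(\hat\pi)\le(\epsilon/2)(H+\epsilon H)\le\epsilon H$. ∎

Under Assumption 1, Theorem 2 shows that for a full-rank stage game the factor $2^{O(\tau)}$ cannot be replaced by $2^{O(\tau^{1-\gamma})}$ at all constant accuracies, for any fixed $\gamma>0$.

## V. PROOF SKETCHES FOR THEOREM 2

The proof has four steps. The lemmas below are proved in the Appendix.

Fix a depth $d$ and a large integer $k$. Constants may depend on $d$ but not on $k$. Let $q\in[k\log k,2k\log k)$ be a power of two, and let $\mathbb F$ be the field with $q$ elements.

Time is indexed by $\mathbb F^{d+1}$ in lexicographic order. For $0\le\ell\le d$, a *level-$\ell$ block* is the interval obtained by fixing the first $d-\ell$ coordinates. We identify it with $\mathbb F^\ell\times\mathbb F$. For $\ell\ge1$ it has $q$ children.

A *track* on a block is a real vector indexed by its times, with entries bounded by a constant. We write $\langle x,y\rangle$ for the average of $x_hy_h$ and $\|x\|$ for the average of $|x_h|$. Scalars are identified with constant tracks.

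**Step 1: from games to networks.** A *node* is attached to a block $B$. It reads a constant number of input tracks, each on $B$ or on the parent of $B$. The constant track $1$ may be an input.

Nature draws a type, and the node chooses a path in a layered graph that depends on the type. The path has one edge per time step of $B$, or of the parent if the parent is read. Bounded labels on the edges spell out an output on $B$ and one *probe* for each input. The node's payoff is $\sum\langle\text{probe},\text{input}\rangle$.

The node's *track* is its expected output. Its *regret* is its best expected payoff minus its actual one, with the inputs held fixed. There are at most $2^{k^3}$ types and at most $2^{k^3}$ edges per layer.

A *family* has one node for each block of some level, so its tracks concatenate to a track on the whole horizon. Corresponding inputs of its nodes are restrictions of one such track. A *network* consists of a constant number of families, and it may contain cycles.

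**Lemma 3.** Fix a full-rank stage game. For every $\eta>0$ there is $\epsilon>0$, independent of $k$, with the following property. A network can be converted into an instance of size $2^{O(k^5)}$ and horizon $O(q^{d+1})$. Every $\epsilon H$-NE of the instance gives node strategies under which each family has average regret at most $\eta$.

A *gadget* on $B$ is a part of a network attached to $B$ and its descendants. Its *defect* is the sum, over its families, of the average regret inside $B$. We write $x\approx y$ if $\|x-y\|\to0$ as the defect tends to $0$ and $k\to\infty$, uniformly in everything else.

**Step 2: reading long words with few states.** Let $\mathcal P_\ell$ be the set of polynomials on $\mathbb F^\ell$ of degree less than $k$ in each variable. Fix $K\subset\mathbb F$ with $|K|=k$. A polynomial in $\mathcal P_\ell$ is freely specified by its values on $K^\ell$. We call these points *positions* and number them $1,\dots,k^\ell$.

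A word $x:\mathbb F^\ell\to\mathbb F$ is encoded by the Hadamard code as the track
$$E(x)(t,j)=(-1)^{\mathrm{Tr}(j\,x(t))}.$$
A track $y$ with entries in $[-1,1]$ *shows* $f\in\mathcal P_\ell$ if $\|y-E(f)\|\le1/20$. For large $k$, a track shows at most one polynomial.

A *claim* asserts that the polynomial shown by a given input has a given value at a given point. An *option* consists of four claims (repetitions allowed), a score in $\{0,1\}$ and an output. It is *true* if all its claims are true.

**Lemma 4 (Queries).** For every list of $k^{O(1)}$ options there is a node with the following property. Suppose that its inputs show polynomials and that some option is true. Then, with probability $\approx1$, the node produces the output of a true option whose score is largest among the true options.

**Lemma 5 (Testing).** Let $\delta_\ell=9^{-\ell}/80$. There is a gadget that takes a track $y$ with entries in $[-1,1]$ and outputs a scalar in $[0,1]$. The output is $\approx1$ if $\|y-E(f)\|\le\delta_\ell$ for some $f\in\mathcal P_\ell$. It is $\approx0$ if $y$ shows no polynomial.

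**Step 3: following a path.** A *decoder* is a gadget whose output is $\approx E(f)$ whenever its input shows $f$. A decoder lets us force every equilibrium to the end of a path.

**Lemma 6 (Paths).** Let $V\subseteq\mathcal P_\ell$ be the vertex set of a directed graph with in-degrees and out-degrees at most one, in which $0\in V$ has no predecessor. Suppose that we have a decoder and three further gadgets with the following outputs whenever their input shows $w$:

- Mem outputs $\approx\mathbf 1\{w\in V\}$;
- Succ outputs $\approx E(w^+)$ if $w$ has a successor $w^+$;
- Pred outputs $\approx E(w^-)$ if $w$ has a predecessor $w^-$.

Then there is a gadget with tracks $y_1,y_2$ and the following property. For small enough defect and large enough $k$, either $y_2$ shows a vertex without a successor, or $y_1$ shows a nonzero vertex without a predecessor.

**Step 4: the recursion.** A level-$\ell$ *program* assigns to each position $j$ a function $F_j:\mathbb F^2\to\mathbb F\setminus\{0\}$ and two operands. An operand is either the value at an earlier position, or the value of an input polynomial $f$ at a given point. The *result* is the polynomial $w^\star\in\mathcal P_\ell$ whose value at each position $j$ is $F_j$ of its operands. If no operand is an earlier position, we also allow $F_j$ to take the value zero.

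**Lemma 7 (Decoding and writing).** At every level $\ell\le d$ there is a decoder. For every level-$\ell$ program there is also a gadget whose output is $\approx E(w^\star)$ whenever its input, on the same block or on the parent, shows $f$.

A program is run by following the path of prefixes of its result, which needs a decoder at the same level. A decoder runs a copying program in each child block. At level $d$, programs can evaluate circuits with $\Theta(k^d)$ gates, while the instance has size only $2^{O(k^5)}$. A last application of Lemma 6 then solves End-of-Line.

## VI. APPLICATION TO THE DYNAMIC COVERING GAME

In the dynamic covering game of [1], all agents agree on the value of each treasure. Consider two agents who may disagree. Agent $i$ values treasure $e$ at $w_{i,e}\ge0$, with the values scaled so that $v=r_1+r_2\le1$.

An agent's output is the set of treasures that it covers. The possible outputs include the empty set and all singletons. Under equal utility sharing, agent $i$ receives $w_{i,e}$ for covering $e$ alone, and $w_{i,e}/2$ if both agents cover it.

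**Corollary 1.** For all decoupled dynamics, every NE has at least half the welfare of the best local policy. If the vectors $w_1$ and $w_2$ are linearly dependent, an $\epsilon H$-NE can be found in time $\mathrm{poly}(N,1/\epsilon)$. Otherwise the hardness statements of Theorems 1 and 2 apply.

*Proof.* For any two output profiles, $r_i(o_i^\star,o_{-i})\ge r_i(o^\star)/2$. The stage game is thus $(1/2,0)$-generalized smooth, and the welfare bound follows from [1, Theorem 1].

Every generator of $L_{12}$ is a linear combination of the vectors $(w_{1,e},w_{2,e})$. Comparing $\{e\}$ with $\emptyset$ for both agents gives the generator $-\frac12(w_{1,e},w_{2,e})$. So the game has full rank exactly when $w_1$ and $w_2$ are linearly independent. ∎

Any disagreement about the relative value of two treasures therefore makes the problem hard, at an accuracy that depends on the disagreement. Smoothness keeps the equilibria efficient, but it does not help in finding one.

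## VII. CONCLUSIONS AND FUTURE WORKS

For two-agent and for symmetric stage games, a rank condition decides whether equilibria are tractable under all decoupled dynamics. Under the exponential time hypothesis for PPAD, the hardness persists at sufficiently small constant accuracy. Short recovery time restores tractability at constant accuracy for every fixed stage game.

Two questions remain. Each level of our recursion costs accuracy, so we do not know whether one constant accuracy rules out all quasi-polynomial algorithms. We also do not classify asymmetric stage games with three or more agents when they do not have full rank.

## APPENDIX

**Notations:** Put $\zeta=dk/q$, so that $\zeta\to0$ as $k\to\infty$. The norm of a pair of tracks is the sum of their norms. Facts (F1) and (F2) are proved in Appendix H, independently of everything else.

### A. Proof of Lemma 1

Assume that $L_{12}=\mathbb R^2$, and choose linearly independent generators $D^1,D^2$. The other agents have a single state and action, and they produce whichever outputs the generator in use requires.

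Suppose that agents 1 and 2 hold signs $s,s'\in\{\pm1\}$, and let $D$ be the generator defined by $a,a',b,b'$. In a first step, agent 1 outputs $a$ if $s=1$ and $a'$ otherwise. Agent 2 chooses between $b$ and $b'$ according to $s'$. In a second step, both make the opposite choice. Over the two steps, their reward vector is a constant plus $ss'D/2$.

Exchanging $a$ and $a'$ negates $D$. Since $D^1$ and $D^2$ are rational and independent, some integer combinations of them equal $(2\xi,0)$ and $(0,2\xi)$ with $\xi>0$. So a constant number of steps pays $\xi ss'$ to a chosen agent and nothing to the other, up to additive constants.

Approximate each $\alpha/c$ and $\beta/c$, within $1/M$, by an average of $M$ signs. Replace each step of the product game by $O(cM^2)$ steps that pay all the products of these signs. Each agent chooses its action at the first of these steps, stores it, and makes its transition at the last one.

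Policies of the two games correspond. Up to additive constants, the new payoffs are $\xi M^2/c^2$ times the rounded old ones. Hence an $\epsilon H$-NE has gap $O(\epsilon c^3+c^3/M)\,T$ in the product game. Take $M=\Theta(c^3/\eta)$ and $\epsilon=\Theta(\eta/c^3)$. ∎

### B. Proof of Lemma 3

We build a $c$-product game with constant $c$ and horizon $T=q^{d+1}$, and then apply Lemma 1.

Agent 1 runs all the nodes. Its state lists the type and current vertex of each active node. Its action selects their next edges, with illegal choices replaced by fixed legal ones. A node's type is drawn when the node becomes active. At most $q$ nodes of a family are active at any time, so there are $2^{O(qk^3)}\le2^{O(k^5)}$ states and actions.

Agent 2 has one state and imitates agent 1, as in [20]. At each time and for each family, it selects a number $u$ from a grid of constant mesh $\eta'$. It receives $2ux-u^2$, where $x$ is the family's current output.

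Agent 1 receives, for each family and input, the current probe times agent 2's number for that input (or times $1$ for the constant input). If the input is on the parent block, the probe is averaged over the $q$ sibling nodes.

Consider an $\eta'T$-NE. By independence, agent 2's expected reward for a family at time $h$ is $(\mathbb Ex)^2-\mathbb E(u-\mathbb Ex)^2$. Its mean guesses are therefore within $O(\sqrt{\eta'})$ of the true tracks in norm.

Agent 1's payoff divided by $T$ is the sum, over the families, of the average node payoff against these guesses. It can optimize all the nodes separately, so their average regrets sum to at most $\eta'$. Replacing the guesses by the true tracks adds $O(\sqrt{\eta'})$. Choosing $\eta'$ small completes the proof. ∎

### C. Proof of Lemma 4

The node chooses an option and remembers it. For each claim "$f(p)=a$" it generates a word $x$ from the set $\mathcal C(p,a)$ of (F2), and it receives $\langle E(x),y\rangle$, where $y$ is the input concerned. It also receives half of the option's score.

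Suppose that $y$ shows $f$. A true claim can earn at least $0.95$, by taking $x=f$, and no claim earns more than $1$. By (F2), a false claim earns at most $\zeta+0.05$.

An option with a false claim thus earns at most $3.55+\zeta$, while any true option can earn $3.8$. A true option with score $0$ earns at most $4$, while one with score $1$ can earn $4.3$. For large $k$, every unwanted choice therefore costs at least $0.2$. Its probability is at most five times the regret. ∎

### D. Proof of Lemma 5

The argument is a recursive form of the interleaved code test (compare [21]). The type consists of $q$ independent uniform points $p^1,\dots,p^q\in\mathbb F^\ell$. Define
$$\mathcal L=\bigcap_{i=1}^q\ \bigcup_{a\in\mathbb F}\mathcal C(p^i,a)\ \supseteq\ \mathcal P_\ell .$$
This set is generated by the product of the $q$ graphs from (F2), keeping the edges whose symbols agree and deleting dead ends. The product has $q^{O(kq)}\le2^{k^3}$ edges per layer.

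*Claim.* Fix $y$. With probability $1-o(1)$ over the type, every $x\in\mathcal L$ satisfies
$$\min_{f\in\mathcal P_\ell}\|y-E(f)\|\le9^\ell\|y-E(x)\|.\tag{2}$$

For each descendant block, fix a polynomial whose encoding is nearest to $y$ on that block. On a block of level $l$ we use only the last $l$ coordinates of the points $p^i$.

Consider a block of level $l\ge1$, and let $(f_t)_{t\in\mathbb F}$ be the polynomials fixed for its children. Call $U\subseteq\mathbb F$ *inconsistent* if no $f\in\mathcal P_l$ has $f(t,\cdot)=f_t$ for all $t\in U$.

For such a set, interpolate $f$ from $k$ members of $U$. Some other member has $f_t\ne f(t,\cdot)$, and by (F2) these two polynomials differ at a random point with probability at least $1-\zeta$. So, except with probability $\zeta^q$, there is an $i$ for which $t\mapsto f_t(p^i)$ agrees on $U$ with no polynomial of degree less than $k$. A union bound over the blocks and the sets $U$ gives a failure probability of at most $2q^d(2\zeta)^q=o(1)$.

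Assume that no failure occurs. We prove (2) by induction on the level; it is trivial at level $0$. At level $l$, let $\Lambda=9^{l-1}$. Let $e_t$ be the distance between $y$ and $E(x)$ on child $t$, and let $e$ be the average of the $e_t$. Put
$$U=\{t:(\Lambda+1)e_t\le1/2\}.$$

By induction, $y$ is within $\Lambda e_t$ of $E(f_t)$ on child $t$. For $t\in U$, the encodings of $x(t,\cdot)$ and $f_t$ are therefore within $1/2$ of each other. By the definition of $\mathcal L$, each $i$ has a polynomial $\varphi_i$ of degree less than $k$ with $x(t,\cdot)\in\mathcal C(p^i,\varphi_i(t))$ for all $t$. Now (F2) forces $f_t(p^i)=\varphi_i(t)$ on $U$.

Hence $U$ is consistent, with some polynomial $f$. By Markov's inequality, at most a $2(\Lambda+1)e$ fraction of the children lie outside $U$. So
$$\|y-E(f)\|\le\Lambda e+4(\Lambda+1)e\le9\Lambda e,$$
which proves the claim.

The testing node chooses $x\in\mathcal L$, outputs $E(x)$, and receives $\langle E(x),y\rangle=1-\|y-E(x)\|$. Using (F1), compute one minus the inner product of its track with $y$. This scalar is $\approx\mathbb E\min_{x\in\mathcal L}\|y-E(x)\|$.

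In the first case of the lemma, this expectation is at most $\delta_\ell$. In the second case it is at least $4\delta_\ell-o(1)$, by (2). It remains to apply a Lipschitz function that equals $1$ below $\delta_\ell$ and $0$ above $2\delta_\ell$, and to average over the block. ∎

### E. Proof of Lemma 6

We use a pair of tracks $y=(y_1,y_2)$ and a pair of scalars $z\in\mathbb R^2$ that acts as a clock. Write
$$z=|z|e_\theta,\qquad e_\theta=(\cos\theta,\sin\theta),\qquad e_\theta^\perp=(-\sin\theta,\cos\theta),$$
with $\theta\in[-\pi,\pi]$. As in [12], the rule depends on the distance from an embedded path. With increasing distance it moves forward, then toward the path, then backward, and finally toward a default point.

*The embedded path.* Let $b=\delta_\ell/4$, and fix $0<\theta_1<\pi/3$ with $1-\cos\theta_1\le b$. Choose piecewise linear functions from the circle to $[0,1]$ as follows.

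| Function | Equals $1$ for | Equals $0$ for |
|---|---|---|
| $\alpha_1$ | $\lvert\theta\rvert\le2\pi/3$ | $\lvert\theta\rvert=\pi$ |
| $\alpha_2$ | $\lvert\theta\rvert\ge\pi/3$ | $\lvert\theta\rvert\le\theta_1$ |
| $\lambda$ | $\lvert\theta\rvert\le\pi/3$ | $\lvert\theta\rvert\ge\pi/2$ |
| $\psi$ | $-\pi/2\le\theta\le-\theta_1$ | $\theta\notin(-2\pi/3,0)$ |

The *path points* at angle $\theta$ are:

- $(\alpha_1E(w),\alpha_2E(w))$ for $w\in V$, if $\theta\ge0$;
- $(\alpha_1E(w^+),\alpha_2E(w))$ for each edge $w\to w^+$, if $\theta\le0$;
- the default point $y^\circ=(E(0),0)$, if $|\theta|\le\theta_1$.

We call the last case the *start*. Since $0$ has no predecessor, a path point with $\theta<0$ whose first label is $0$ belongs to the start.

*The gadget.* Compute two estimates of a nearby path point:
$$y^{(1)}=\begin{cases}(\mathrm{Dec}\,y_1,\ \alpha_2\,\mathrm{Dec}\,y_1)&\theta\ge0\\(\mathrm{Dec}\,y_1,\ \alpha_2\,\mathrm{Pred}\,y_1)&\theta\le0,\end{cases}\qquad y^{(2)}=\begin{cases}(\alpha_1\,\mathrm{Dec}\,y_2,\ \mathrm{Dec}\,y_2)&\theta\ge0\\(\alpha_1\,\mathrm{Succ}\,y_2,\ \mathrm{Dec}\,y_2)&\theta\le0.\end{cases}$$
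Here the outputs of the decoder Dec, of Succ and of Pred are clipped to $[-1,1]$, and that of Mem to $[0,1]$. With the gadget Test of Lemma 5, set
$$D_i=\|y-y^{(i)}\|+\big||z|-1\big|+1-\mathrm{Test}(y_i)\,\mathrm{Mem}(y_i),$$
$$y^*=\lambda y^{(1)}+(1-\lambda)y^{(2)},\qquad D=\lambda D_1+(1-\lambda)D_2 .$$

Define three more piecewise linear cutoffs.

- The scalar $\sigma$ equals $1$ if $\|y_1-E(0)\|\le1/20$, and $0$ if this distance is at least $1/2$.
- The function $\chi(D)$ equals $1$ for $D\le2b$, and $0$ for $D\ge3b$.
- The function $\omega(D)$ equals $2$ for $D\le b$, equals $-2$ on $[2b,3b]$, and equals $0$ for $D\ge4b$.

Each is linear in between. Put $\kappa=1-\sigma\psi(\theta)$ and $\nu=\kappa\chi(D)$. We close the loop by letting $y$ and $z$ be the outputs of nodes that enforce
$$y\approx\nu y^*+(1-\nu)y^\circ,\qquad z\approx\nu e_\theta+(1-\nu)e_0+\kappa\,\omega(D)\,e_\theta^\perp,\tag{3}$$
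with the entries of $y$ clipped to $[-1,1]$.

All of this can be built from (F1). The estimate $y^{(1)}$ is Lipschitz across $\theta=0$, where $\alpha_2=0$, and $y^{(2)}$ is Lipschitz across $\theta=\pm\pi$, where $\alpha_1=0$. Where an estimate has weight zero, we extend it in any Lipschitz way. We do the same for all functions of $\theta$ on the disc $|z|\le1/2$, on which $D\ge4b$.

*Analysis.* Suppose that the lemma fails along a sequence in which the defect tends to $0$ and $k\to\infty$. Pass to a subsequence along which all scalars converge and each of the finitely many alternatives below is constant. We argue in the limit, reading $\approx$ as equality. The radial and tangential components of (3) are
$$|z|=1-(1-\nu)(1-\cos\theta),\qquad\kappa\,\omega(D)=(1-\nu)\sin\theta.\tag{4}$$

If $D\ge4b$ or $\kappa=0$, then (3) gives $y=y^\circ$ and $z=e_0$. At that point $D=0$ and $\kappa=1$, a contradiction. So $D<4b$ and $\kappa>0$.

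Some estimate $i$ of positive weight then has $D_i<4b$. Its Test and Mem values are positive, so $y_i$ shows a vertex. As the lemma fails, this vertex has a successor if $i=2$. If $i=1$, it has a predecessor or equals $0$. The case of $i=1$, vertex $0$ and $\theta<-\theta_1$ is excluded, because it gives $\sigma=\psi=1$ and $\kappa=0$. Thus $y^{(i)}$ is a path point within $4b=\delta_\ell$ of $y$.

Whenever estimate $j$ has positive weight, $\alpha_j=1$. So $y_j$ is within $\delta_\ell$ of the encoding of a vertex, its Test and Mem values are $1$, and $y^{(j)}$ is the same path point. Consequently
$$y^*\text{ is a path point},\qquad D=\|y-y^*\|+\big||z|-1\big|.\tag{5}$$

Moreover, suppose that $\kappa<1$. Then $-2\pi/3<\theta<0$ and $\|y_1-E(0)\|<1/2$. By (F2) the first label of $y^*$ is $0$, so we are at the start with $\theta<0$.

Four cases remain.

1. *We are at the start.* Then $y=y^*=y^\circ$, and (4) and (5) give $D\le1-\cos\theta_1\le b$. So $2\kappa=(1-\kappa)\sin\theta$. The left side is positive. The right side is not, because $\kappa<1$ implies $\theta<0$.

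In the other cases we are not at the start, so $\kappa=1$.

2. *$D\le2b$.* Then $\nu=1$, so $y=y^*$, $|z|=1$ and $D=0$. Equation (4) reads $2=0$.
3. *$2b<D\le3b$.* Equation (4) reads $-2=(1-\nu)\sin\theta$, which is impossible.
4. *$3b<D<4b$.* Then $\nu=0$, so $y=y^\circ$ and $\sin\theta=\omega(D)<0$. By (5), $y^*$ is within $4b$ of $y^\circ$. Hence $\alpha_2<1$, so $|\theta|<\pi/3$ and the first label of $y^*$ is $0$. As $\theta<0$, we are at the start after all.

Every case is contradictory, which proves the lemma. ∎

### F. Proof of Lemma 7

We use induction on $\ell$. Each step uses a constant number of earlier gadgets, so the number of families stays constant.

*A decoder at level $0$.* Apply Lemma 4 with one option for each $a\in\mathbb F$. The option claims the value $a$ and outputs $E(a)$.

*From a decoder to programs with nonzero values.* Suppose that the input shows $f$. Let $w^{[j]}$ agree with $w^\star$ on the first $j$ positions and vanish on the others. Since $w^\star$ is nonzero at every position, the polynomials
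$$0=w^{[0]}\to w^{[1]}\to\dots\to w^{[k^\ell]}=w^\star$$
are distinct. Let $V$ be this path. We build the gadgets of Lemma 6 by queries to $f$ and to the shown polynomial $w$. Write $w_j$ for the value at position $j$, and $\mathbf e_j$ for the Lagrange basis polynomial of that position.

- **Mem.** By induction on the position, $w\notin V$ exactly when some $j$ has $w_j\ne0$ and either $w_{j-1}=0$ or $w_j\ne F_j(\text{operands})$. Here the operands are evaluated on $w$ and $f$. Four claims certify such a violation. List all these certificates as options with score $1$ and output $0$. For each $a\in\mathbb F$, add an option that claims $w_1=a$, with score $0$ and output $1$.
- **Succ.** An option claims a nonzero value of $w_{j-1}$, claims $w_j=0$, and claims the values of the two operands of $j$. Its output is $E(F_j(\text{operands})\,\mathbf e_j)$. If $w\in V\setminus\{w^\star\}$, exactly one option is true. Multiply the output pointwise by the decoded track, using $E(x)E(x')=E(x+x')$.
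- **Pred.** An option claims $w_j=a$ for some $a\ne0$, claims $w_{j+1}=0$, and outputs $E(a\mathbf e_j)$. Multiply by the decoded track as before. This erases position $j$, since $\mathbb F$ has characteristic two.

Conditions on positions that do not exist are omitted. Every nonzero vertex has a predecessor, so Lemma 6 implies that $y_2$ shows $w^\star$. Decoding $y_2$ gives an output $\approx E(w^\star)$.

*Programs with zero values.* Write each $a\in\mathbb F$ as $\phi_1(a)+\phi_2(a)$ with both terms nonzero. If no operand is an earlier position, run the two programs $(\phi_1\circ F_j)_j$ and $(\phi_2\circ F_j)_j$ and multiply their outputs.

*From programs to a decoder at the next level.* Let $y$ show $f\in\mathcal P_{\ell+1}$. In child $t$, run the program that copies $f(t,p)$ to position $p$, for each $p\in K^\ell$. It reads $y$ on the parent block, and its result is $f(t,\cdot)$. The encodings of these results concatenate to $E(f)$.

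The defect of the whole gadget is the average of the children's defects. If it equals $\eta$, then all but a $\sqrt\eta$ fraction of the children have defect at most $\sqrt\eta$. Since tracks are bounded, the concatenated output is $\approx E(f)$. ∎

### G. Proof of Theorem 2

We may assume that $\gamma<1$, and that $\mathsf P(\mathsf S(0))=0$, since otherwise $0$ is a solution. Draw an edge $w\to w'$ between distinct strings if $\mathsf S(w)=w'$ and $\mathsf P(w')=w$. Let $V$ be the set of strings incident to an edge. Then $0\in V$, and $0$ has no predecessor. A vertex without a successor is a solution, and so is a nonzero vertex without a predecessor. Membership in $V$ is computed by a circuit with $O(m)$ gates.

Take $d=\lceil5/\gamma\rceil$, and take $k=\Theta(m^{1/d})$ so that each of these circuits has at most $k^d$ gates. Identify a string with the polynomial in $\mathcal P_d$ that holds its bits in the first positions and zeros in the others.

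A circuit can be run as a program, with the two truth values represented by two nonzero field elements. Lemma 7 therefore writes the values of all its gates. A second program copies the output bits into the format above, which gives Succ and Pred. For Mem, one query reads the output gate of the membership circuit. A second query, as in Appendix F, searches for a position that violates the format. We multiply the two answers.

Apply Lemma 6 at level $d$, and then Lemma 3 with $\eta$ small enough. This gives a constant $\epsilon>0$, depending only on $d$ and the stage game, and an instance with
$$N=2^{O(k^5)}=2^{O(m^\gamma)},\qquad H=O(q^{d+1})=O(m^{1+\gamma}).$$
All the graphs are explicit, so the instance is built in time $2^{O(m^\gamma)}$.

In every $\epsilon H$-NE, one of $y_1,y_2$ shows a solution $f$. These tracks are computed from the policy by forward recursion. By the estimates in Appendix C, $f(p)$ is the value $a$ that maximizes $\max_{x\in\mathcal C(p,a)}\langle E(x),y_i\rangle$, which is a longest-path computation. We decode both tracks and check which one is a solution. This proves part 1.

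For part 2, assume $C\ge1$ and apply part 1 with $\min\{\gamma,1/(2C)\}$ in place of $\gamma$. Then
$$(\log N)^C=O(m^{1/2}),\qquad H^{1-\gamma}=O(m^{1-\gamma^2}).$$
An algorithm with the stated running time would contradict Assumption 1. ∎

### H. Auxiliaries

**(F1) Arithmetic.** *Let $F$ be a fixed, efficiently computable Lipschitz function of a constant number of tracks, applied at each time. Some node has output $\approx F(y)$. Some node outputs a scalar that is $\approx$ the average of its input over the block.*

*Proof.* At each time, the first node picks a point $u$ from a grid of mesh $1/k$. It receives $2u\cdot y_h-|u|^2$ and outputs $F(u)$, rounded to a multiple of $1/k$. The time average of $\mathbb E|u-y_h|^2$ is at most its regret plus $O(k^{-2})$, so its track is $\approx F(y)$. The second node picks one $u$ for the whole block, receives the same payoff, and outputs $u$. ∎

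In particular, gadgets can compute products, norms and inner products of tracks.

**(F2) Sum-check words.** For $p\in\mathbb F^\ell$ and $a\in\mathbb F$, define a set $\mathcal C(p,a)$ of words $x:\mathbb F^\ell\to\mathbb F$ recursively. For $\ell=0$ it is $\{a\}$. For $\ell\ge1$, a word $x$ belongs to it if some univariate polynomial $\varphi$ of degree less than $k$ satisfies
$$\varphi(p_1)=a,\qquad x(t,\cdot)\in\mathcal C\big((p_2,\dots,p_\ell),\varphi(t)\big)\quad\text{for all }t\in\mathbb F.$$

1. *Every $f\in\mathcal P_\ell$ lies in $\mathcal C(p,f(p))$.*
2. *If $x\in\mathcal C(p,a)$, $x'\in\mathcal C(p,a')$ and $a\ne a'$, then $x$ and $x'$ agree on at most a $\zeta$ fraction of the points. Hence $\langle E(x),E(x')\rangle\le\zeta$ and $\|E(x)-E(x')\|\ge1-\zeta$. In particular, this holds for distinct members of $\mathcal P_\ell$.*
3. *The tracks $E(x)$ with $x\in\mathcal C(p,a)$ are exactly the label sequences of a layered graph with $q^{O(k)}$ edges per layer.*

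*Proof.* For item 1, take $\varphi(t)=f(t,p_2,\dots,p_\ell)$ and use induction.

For item 2, the two polynomials $\varphi,\varphi'$ differ, so they agree at fewer than $k$ values of $t$. At every other $t$, the two subwords carry different values. By induction, the words agree on at most an $\ell k/q$ fraction of the points. By orthogonality of characters, $\langle E(x),E(x')\rangle$ equals the fraction on which they agree.

For item 3, the graph remembers one polynomial $\varphi$ for each of the $\ell$ nested blocks of positive level that contain the current time. On entering a block, it chooses a new polynomial with the value required by the enclosing block. The innermost required value is the current symbol of $x$. ∎
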